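# Stabilizing Performative Feedback Loops in an Unknown Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

When retraining is nonexpansive in the Euclidean norm, about $d\log(1/\varepsilon)$ deployments suffice to learn a single performatively stable model. This guarantee depends on the coordinates in which the model is written. A population has its own notion of which predictors are similar, and the learner rarely knows it. We determine the cost of not knowing it.

Our first result is an algorithm that finds a stable model in $(d\log(1/\varepsilon))^{O(\log\log(1/\varepsilon))}$ deployments. It assumes only that retraining never increases some smooth, strongly convex function, which the learner cannot evaluate. Our second result shows that $d^{\Omega(\log\log(1/\varepsilon))}$ deployments are necessary, even if retraining is a Euclidean contraction after a smooth change of coordinates close to the identity. If only the first derivative of that change is controlled, exponentially many deployments are necessary. The rate $d^{\Theta(\log\log(1/\varepsilon))}$ also governs performative optimality when the risk is convex in unknown smooth coordinates. Our main tool is a recursion of expected variational inequalities that doubles the number of correct digits at each level.

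## 1 Introduction

A deployed predictor changes the behavior it is meant to predict. Perdomo, Zrnic, Mendler-Dünner, and Hardt [PZMH20] call a model *performatively stable* if retraining on the data it induces returns the same model. Deployments are expensive, so one wants to find such a model with as few of them as possible.

Farina and Perdomo [FP26] showed that $\widetilde O(d\log(1/\varepsilon))$ deployments always suffice to find a stable *mixture* of models. They also showed how to collapse the mixture into one stable model under the classical condition $\rho\le1$, which makes retraining nonexpansive in the Euclidean norm.

This second step depends on geometry. People respond to predictions rather than parameters, so the natural distance between two models compares their predictions across the population [MMG23]. That distance is nonlinear in the parameters and depends on a population the learner does not know. Plain retraining is unaffected, since it converges whenever it contracts in *some* metric, but it can be very slow. Cutting-plane methods are exponentially faster in the accuracy, but they must know the geometry to know where to cut. This leads to the question:

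> *How many deployments does it take to find a stable model when retraining is well behaved in a geometry that the learner does not know?*

For smooth geometries, we show that the answer is superpolynomial but only quasi-polynomial.

### 1.1 Our Contributions

Let $\Theta\subseteq\mathbb R^d$ be a closed convex set of models. Deploying $\theta$ yields samples from an unknown distribution $\mathcal D(\theta)$. For a loss $\ell$ that is strongly convex in the model, the retraining map is
$$F(\theta)=\arg\min_{\theta'\in\Theta}\ \mathbb E_{z\sim\mathcal D(\theta)}\,\ell(z;\theta').$$
We call $\theta$ *$\varepsilon$-stable* if $\|\theta-F(\theta)\|\le\varepsilon$. If the loss gradients are bounded by $G$, the stability gap of such a model in the sense of [FP26] is at most $G\varepsilon$.

**Theorem (Informal).** *Suppose that retraining never increases some unknown strongly convex function with controlled second and third derivatives. Then a single $\varepsilon$-stable model can be found with $(d\log(1/\varepsilon))^{O(\log\log(1/\varepsilon))}$ deployments.*

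The hypothesis covers nonexpansiveness in unknown smooth norms with positively curved spheres and in mildly nonlinear prediction distances. It does not require $\mathcal D(\cdot)$ to be continuous. The only earlier guarantee we know in this generality is the $O(1/\varepsilon^2)$ bound for plain retraining.

**Theorem (Informal).** *Suppose that retraining is nonexpansive in the metric $\|\Phi(\theta)-\Phi(\theta')\|$, where $\Phi$ is unknown but within $1/d$ of the identity in its first $p$ derivatives. For every fixed $p\ge2$, randomized algorithms need $d^{\Omega(\log\log(1/\varepsilon))}$ deployments. For $p=1$, they need $2^{\Omega(d)}$ deployments at accuracy $2^{-\mathrm{poly}(d)}$.*

The upper and lower bounds match up to a constant in the exponent whenever $\log^2d\le\log(1/\varepsilon)\le \mathrm{poly}(d)$.

| Coordinates in which retraining is nonexpansive | Deployments |
|---|---|
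| Known [HKS99, FP26] | $\widetilde O(d\log(1/\varepsilon))$ |
| Unknown, near the identity in $C^p$ for a fixed $p\ge3$ | $d^{\Theta(\log\log(1/\varepsilon))}$ |
| Unknown, near the identity in $C^1$ | $2^{\Omega(d)}$ at $\varepsilon=2^{-O(d^3)}$ |

Farina and Perdomo also hoped to carry their tools over to *performative optimality*, the minimization of $\mathrm{PR}(\theta)=\mathbb E_{z\sim\mathcal D(\theta)}\ell(z;\theta)$. Our recursion does so when $\mathrm{PR}$ is convex after an unknown smooth change of coordinates, which need not be near the identity. The deployment complexity is again $d^{\Theta(\log\log(1/\varepsilon))}$.

### 1.2 Problem Background and Overview of Our Techniques

**Technical Background.** Write $s(\theta)=\theta-F(\theta)$. A mixture $\mu$ solves an *expected variational inequality* (EVI) [ZAT+25] if $\mathbb E_\mu\langle s(\theta),\phi(\theta)\rangle\le\eta$ for every test field $\phi(\theta)=\theta-\theta'$. Cutting planes solve this problem for any bounded $s$. In the Euclidean case, one of these test fields is the gradient of $\frac12\|\theta-\theta^\star\|^2$, where $\theta^\star$ is the stable model. That field correlates positively with $s$ at every unstable model, so an EVI solution must involve nearly stable models.

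In another geometry, the relevant test field is the gradient of another function $V$. If $V$ lies in a known low-dimensional family, one can run cutting planes on its coefficients. Smooth functions form no such family.

**Our Techniques.** On a ball of radius $r$, a smooth field is affine up to error $r^2$. We run cutting planes on the affine part. For each candidate, the unknown remainder moves the zero of the field by about $r^2$. We therefore obtain the cut from a recursive call on a ball of radius about $r^2$, which returns a mixture that works for every possible remainder. The radius is squared at each level, so the depth is $\log\log(1/\varepsilon)$.

The lower bound forces the same recursion. We split the coordinates into blocks. The correct value of each block is a random function of the later blocks, and retraining moves a block only once all earlier blocks are correct. Learning one block requires many separated trials, and each trial requires solving the earlier blocks again. Smoothness allows a function to vary by $w^p$ over distance $w$, which leaves room for about $\log_p\log(1/\varepsilon)$ blocks.

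### 1.3 Further Related Work and Discussion

**Contractions in a Known Norm.** The Euclidean case is classical [HKS99]. Polynomial query bounds hold for $\ell_\infty$ [CLY24] and for every $\ell_p$ [HLSW25], and the latter paper asks about more general metrics. Daskalakis, Farina, and Zhang [DFZ26] obtained polynomial time for even $p$, using the fact that $\|\cdot\|_p^p$ is a polynomial. Their algorithm and that of [FP26] are the closest predecessors of ours. Polynomial time is now known for every fixed finite $p$ [Lp26], and quasi-polynomial time for $\ell_\infty$ [SF26]. Each of these algorithms is built around a specific norm.

**Hardness.** Anagnostides et al. [ACP+26] prove exponential query lower bounds just above $\rho=1$ and raise the question of non-Euclidean geometries. Their instances carry no promise of nonexpansiveness in another metric. Contraction in an arbitrary circuit-defined metric is CLS-complete [DTZ18]. Our lower bound shows that polynomial algorithms already fail for flat metrics that are smoothly close to the Euclidean one.

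**Borrowed Tools.** EVIs with affine test fields appear in [ZAT+25], and the underlying certificates go back to [NOR10]. Blanchard, Zhang, and Jaillet [BZJ23] nest cutting-plane methods over blocks of coordinates to save memory, whereas we nest them over scales. Hidden convexity has been studied with $\mathrm{poly}(1/\varepsilon)$ rates [FHH23], including for the performative risk [CTHL24]. Our outer loop for that problem is standard ball-oracle descent [CJJ+20]. Hiding coordinates behind a maximum is due to Nemirovski and Yudin [NY83].

**Limitations.** We count deployments. The offline steps are convex programs and strongly monotone affine variational inequalities, which we treat as solved exactly. We do not determine the constant in the exponent. Our lower bound uses a metric that is unknown and not translation invariant, so the case of an unknown *norm* remains open.

## 2 Structural Insights on Unknown Geometries

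We write $\|\cdot\|$ for the Euclidean norm and the induced operator norms, $D^q$ for the $q$-th derivative, and $B(c,r)$ for a closed ball.

### 2.1 Smooth Lyapunov Functions

**Definition 1.** Let $\kappa\ge1$. A $C^1$ function $V$ on a neighborhood of $\Theta$ is a *$\kappa$-Lyapunov function* for $F$ if:

1. $V(F(\theta))\le V(\theta)$ for every $\theta\in\Theta$.
2. $V$ and $\nabla V$ vanish at some $\theta^\star\in\Theta$.
3. $V$ is $C^3$ away from $\theta^\star$, and on $\Theta\setminus\{\theta^\star\}$,
$$I\preceq\nabla^2V(\theta)\preceq\kappa I,\qquad \|D^3V(\theta)\|\le\kappa/\|\theta-\theta^\star\|.$$

The point $\theta^\star$ is then stable. Here are three examples, for compact $\Theta$ of diameter at most one.

- *Prediction distances.* Let $F$ be nonexpansive for $\|\Phi(\theta)-\Phi(\theta')\|$, where $\Phi$ is an injective $C^3$ map into a Hilbert space with $\|D\Phi\,v\|\ge\|v\|$. Suppose $\|D^q\Phi\|\le K_q$ for $q=1,2,3$, with $K_1K_2\le\frac12$. Brouwer's theorem gives a fixed point $\theta^\star$. The function $V=\|\Phi-\Phi(\theta^\star)\|^2$ works with $\kappa=2K_1^2+2K_1K_3+3$.
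- *Norms.* Let $F$ be nonexpansive in a norm $N$ such that $N^2$ is $C^3$ with positive definite Hessian away from zero. By homogeneity, a multiple of $N(\theta-\theta^\star)^2$ works for some $\kappa$ depending only on $N$.
- *Divergences.* For logistic models with bounded features of nondegenerate covariance, a multiple of $\mathbb E_x\mathrm{KL}(p_{\theta^\star}(\cdot|x)\,\|\,p_\theta(\cdot|x))$ works whenever retraining does not increase it.

We use the first condition through one inequality. Strong convexity gives
$$V(F(\theta))\ge V(\theta)+\langle\nabla V(\theta),F(\theta)-\theta\rangle+\tfrac12\|F(\theta)-\theta\|^2,$$
and therefore
$$\langle\theta-F(\theta),\nabla V(\theta)\rangle\ge\tfrac12\|\theta-F(\theta)\|^2.\tag{1}$$

### 2.2 Mixtures That Are Stable Against Smooth Test Fields

We use the following guarantee as a black box. It is the pathwise part of the analysis in [FP26, Lemmas 1 and 4 and Appendix B.2], which builds on [JLSW20].

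**Lemma 1 (EVI solver).** *Let $K\subseteq B(0,R_0)\subset\mathbb R^N$ be a convex body containing a ball of radius $r_0$, and let $r_0,\eta\le1\le R_0$. There is a procedure that adaptively proposes points $w_t\in K$ and receives arbitrary vectors $a_t$ with $\|a_t\|\le2$. After $O(N\log(2NR_0/(r_0\eta)))$ rounds, it outputs probability weights $\lambda_t$ with*
$$\sum_t\lambda_t\langle a_t,w_t-w\rangle\le\eta\qquad\text{for all }w\in K.$$

In this subsection, a query $\theta\in\Theta$ may be answered by any vector $s$ with $\|s\|\le1$ and $\theta-s\in\Theta$. For a mixture $\mu$ over recorded pairs $(\theta,s)$ and a vector field $\phi$, put
$$\Lambda_\mu(\phi)=\mathbb E_\mu\langle s,\phi(\theta)\rangle.$$

An affine field $\phi$ is *$\omega$-monotone* if $\langle v,D\phi\,v\rangle\ge\omega\|v\|^2$ for all $v$. When $\omega>0$, its *center* is the unique $c\in\Theta$ with $\langle\phi(c),\theta-c\rangle\ge0$ for all $\theta\in\Theta$.

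Fix $M\ge1$. A field $W$ is an *$r$-perturbation at $c$* if it is $C^2$ on $\Theta\cap B(c,3r)$, satisfies $\|D^2W\|\le M$ there, and obeys
$$\|W(c)\|\le r,\qquad\|DW(c)\|\le\sqrt{Mr}.$$

**Algorithm 1: $\mathsf{Refine}(\phi,r)$, with parameters $M$ and $\eta$.**

1. Let $c$ be the center of $\phi$. If $r\le\eta$, query $c$ and return that record.
2. Otherwise, run Lemma 1 on the set $K$ of affine fields $w(\theta)=a+A(\theta-c)$ with $\|a\|\le r$ and $\|A\|\le\sqrt{Mr}$, identified with the pairs $(a,A)$.
3. For each proposal $w_t$, compute $\mu_t=\mathsf{Refine}(\phi+w_t,\,4Mr^2)$. Answer with the vector representing the linear functional $w\mapsto-\Lambda_{\mu_t}(w)$.
4. Return $\mu=\sum_t\lambda_t\mu_t$.

**Theorem 1 (Stability against smooth perturbations).** *Let $\eta\le\frac14$, $r\le1/(16M)$, and $H=\lceil\log_2\log_2(1/\eta)\rceil$. Let $\phi$ be affine and $(\frac12+2\sqrt{Mr})$-monotone, with center $c$. Then $\mathsf{Refine}(\phi,r)$ makes at most $(Cd^2\log(d/\eta))^H$ queries, all within distance $3r$ of $c$, where $C$ is an absolute constant. Its output satisfies*
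$$\Lambda_\mu(\phi+W)\le(H+1)\eta\qquad\text{for every $r$-perturbation $W$ at $c$.}$$

*Proof.* The quantity $4Mr\le\frac14$ is squared at each recursive call, so the depth is at most $H$. We prove by induction that a call of depth $h$ achieves the bound $(h+1)\eta$.

If $h=0$, then $c-s\in\Theta$ implies $\langle s,\phi(c)\rangle\le0$. Also $\langle s,W(c)\rangle\le r\le\eta$.

Now let $h\ge1$. Put $\alpha=\sqrt{Mr}\le\frac14$ and $r'=4Mr^2\le r/4$, so that $\sqrt{Mr'}=2Mr\le\alpha/2$. The field $\phi_t=\phi+w_t$ is $(\frac12+\alpha)$-monotone, so the recursive call satisfies the hypotheses. Let $c_t$ be its center. The inequalities defining $c$ and $c_t$ give
$$\tfrac12\|c_t-c\|^2\le\langle\phi_t(c_t)-\phi_t(c),c_t-c\rangle\le-\langle w_t(c),c_t-c\rangle.$$
Thus $\|c_t-c\|\le2r$ and $B(c_t,3r')\subseteq B(c,3r)$. This bounds the location of the queries. It also shows that the vectors in step 3 have norm at most $\sqrt{1+9r^2}\le2$.

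Fix an $r$-perturbation $W$. Write $W=w+U$, where $w\in K$ is its first-order Taylor expansion at $c$. Taylor's theorem gives
$$\|U(c_t)\|\le2Mr^2\le r',\qquad\|DU(c_t)\|\le2Mr=\sqrt{Mr'}.$$
So $U$ is an $r'$-perturbation at every $c_t$. By linearity,
$$\Lambda_\mu(\phi+W)=\sum_t\lambda_t\Lambda_{\mu_t}(\phi_t+U)+\sum_t\lambda_t\Lambda_{\mu_t}(w-w_t).$$
The first sum is at most $h\eta$ by induction. The second is at most $\eta$ by Lemma 1.

Finally, $K$ has dimension $d^2+d$, contains a ball of radius $r>\eta$, and lies in a ball of radius $\sqrt d$. Each call therefore makes $O(d^2\log(d/\eta))$ recursive calls. ∎

## 3 Deployment-Efficient Algorithms in an Unknown Geometry

Until Section 3.4, $\Theta$ is compact and scaled to have diameter at most one. Thus $\|\nabla V\|\le\kappa$ on $\Theta$.

### 3.1 Algorithm Overview

Set $\sigma=\varepsilon^2/64$ and $\eta=\sigma^2$. To answer a query $\theta$, we deploy it and retrain, obtaining an estimate $\widehat F(\theta)\in\Theta$. The answer is $s=\theta-\widehat F(\theta)$. If ever $\|s\|\le\varepsilon/2$, the whole algorithm stops and outputs $\theta$.

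Until then, we use Theorem 1 to decrease $V$ without observing it.

**Algorithm 2: $\mathsf{Descend}(x,R)$, for $x\in\Theta$ and $R\le1$.**

1. Set $M=2\kappa/R$, $\tau=R/(8\kappa^2)$, $Y=\Theta\cap B(x,\tau)$, and
$$\mathcal A=\{a:\ \|a\|\le\kappa,\ \ \langle a,x-y\rangle\le\kappa\tau^2\text{ for all }y\in Y\}.$$
2. Run Lemma 1 on the fields $\phi(\theta)=a+A(\theta-x)$ with $a\in\mathcal A$ and symmetric $I\preceq A\preceq2\kappa I$. Answer the proposal $\phi_t$ with $-\Lambda_{\mu_t}$, where $\mu_t=\mathsf{Refine}(\phi_t,1/(16M))$.
3. Let $\mu=\sum_t\lambda_t\mu_t$ and $g=\mathbb E_\mu s$. Define
$$\mathcal B=\Big\{a:\ \|a\|\le\kappa,\ \ \langle g,a\rangle\ge\max_{a'\in\mathcal A}\langle g,a'\rangle+\sigma/2\Big\}.$$
4. If $\mathcal B$ is empty, return $x$. Otherwise, return $y\in Y$ maximizing $\min_{a\in\mathcal B}\langle a,x-y\rangle$.

The set $\mathcal A$ consists of the values of $\nabla V(x)$ for which no short feasible step makes enough progress. The mixture rules out all of them.

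The full algorithm starts at any $x\in\Theta$ and runs in stages $R=1,\frac12,\frac14,\dots$. Each stage applies $x\leftarrow\mathsf{Descend}(x,R)$ a total of $\lceil384\kappa^4\rceil$ times. It outputs $x$ after the first stage with $R\le\varepsilon/(3\sqrt\kappa)$.

### 3.2 Guarantees

**Theorem 2 (Stabilization in an unknown geometry).** *Let $\varepsilon\le\frac14$, and suppose $F$ has a $\kappa$-Lyapunov function. Suppose every deployment satisfies $\|\widehat F(\theta)-F(\theta)\|\le\varepsilon^2/(64\kappa)$. Then the algorithm, which knows only $\Theta$, $\kappa$, and $\varepsilon$, outputs an $\varepsilon$-stable model after at most*
$$N=\kappa^4\big(Cd^2\log(d\kappa/\varepsilon)\big)^{\log_2\log_2(1/\varepsilon)+7}$$
*deployments.*

*If the loss is $\gamma$-strongly convex with gradients bounded by $G$, empirical risk minimization on $O(G^2\kappa^2\gamma^{-2}\varepsilon^{-4}\log(N/\delta))$ samples per deployment provides such estimates with probability at least $1-\delta$.*

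### 3.3 Analysis

An early stop returns an $\varepsilon$-stable model. We may therefore assume $\|s\|>\varepsilon/2$ at every query, so that $\|\theta-F(\theta)\|\ge\varepsilon/4$. By (1),
$$\langle s,\nabla V(\theta)\rangle\ge\frac{\varepsilon^2}{32}-\frac{\varepsilon^2}{64\kappa}\cdot\kappa=\sigma.\tag{2}$$

**Lemma 2 (Descent).** *If $\|x-\theta^\star\|\ge R$, then $y=\mathsf{Descend}(x,R)$ satisfies $V(y)\le V(x)-\kappa\tau^2/2$.*

*Proof.* Each proposal $\phi_t=a_t+A_t(\theta-x)$ is $1$-monotone, as Theorem 1 requires for $r=1/(16M)$. Its center satisfies $\|c_t-x\|^2\le\langle a_t,x-c_t\rangle$. If $\|c_t-x\|\ge\tau$, apply the definition of $\mathcal A$ to the point at distance $\tau$ from $x$ on the segment to $c_t$. This gives $\langle a_t,x-c_t\rangle\le\kappa\tau\|c_t-x\|$. In either case,
$$\|c_t-x\|\le\kappa\tau=1/(4M).$$

Let $W(\theta)=\nabla V(\theta)-\nabla V(x)-\nabla^2V(x)(\theta-x)$. On $\Theta\cap B(x,R/2)$, which contains $\Theta\cap B(c_t,3r)$, we have $\|D^2W\|\le M$. Taylor's theorem gives $\|W(c_t)\|\le1/(32M)$ and $\|DW(c_t)\|\le\frac14$. So $W$ is an $r$-perturbation at each $c_t$. Theorem 1 and Lemma 1 then show that every field $\phi$ in step 2 satisfies
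$$\Lambda_\mu(\phi+W)\le(H+2)\eta\le\sigma/2.$$

Choose $A=\nabla^2V(x)$ and any $a\in\mathcal A$. Then $\phi+W=\nabla V+a-\nabla V(x)$. Since $\Lambda_\mu(\nabla V)\ge\sigma$ by (2), we obtain
$$\langle g,\nabla V(x)\rangle\ge\langle g,a\rangle+\sigma/2.$$
Hence $\nabla V(x)\in\mathcal B$.

The compact convex set $\mathcal B$ is disjoint from $\mathcal A$. So every $a\in\mathcal B$ has $\max_{y\in Y}\langle a,x-y\rangle>\kappa\tau^2$. By the minimax theorem, the returned point satisfies $\langle a,x-y\rangle\ge\kappa\tau^2$ for all $a\in\mathcal B$, including $a=\nabla V(x)$. Smoothness gives $V(y)\le V(x)-\kappa\tau^2+\kappa\tau^2/2$. ∎

*Proof of Theorem 2.* If $\|x-\theta^\star\|<R$, then $V(y)\le\frac\kappa2(R+\tau)^2\le\kappa R^2$. Together with Lemma 2, this shows that every step satisfies
$$V(y)\le\max\Big\{\kappa R^2,\ V(x)-\frac{\kappa R^2}{128\kappa^4}\Big\}.$$
A stage that starts with $V(x)\le4\kappa R^2$ therefore ends with $V(x)\le\kappa R^2=4\kappa(R/2)^2$. The first stage starts this way, so all stages do. At the end, $V(F(x))\le V(x)\le\kappa R^2$. Both $x$ and $F(x)$ are then within $\sqrt{2\kappa}R\le\varepsilon/2$ of $\theta^\star$, so $x$ is $\varepsilon$-stable.

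The set $\mathcal A$ contains a ball of radius $\kappa\tau$. Hence every use of Lemma 1 takes at most $b=O(d^2\log(d\kappa/\varepsilon))$ rounds. There are $O(\kappa^4\log(\kappa/\varepsilon))$ steps, each with at most $b^{H+1}$ deployments, and $H\le\log_2\log_2(1/\varepsilon)+5$. This gives the bound $N$.

For the sample bound, let $L$ and $\widehat L$ be the population and empirical risks under $\mathcal D(\theta)$. Their optimality conditions and strong convexity imply
$$\gamma\|\widehat F(\theta)-F(\theta)\|\le\|\nabla\widehat L(F(\theta))-\nabla L(F(\theta))\|.$$
Conditional on the past, the right side exceeds $t$ with probability at most $2\exp(-nt^2/(8G^2))$ on $n$ fresh samples [Pin94]. A union bound over deployments finishes the proof. ∎

### 3.4 Performative Optimality under Hidden Convexity

Now let $\Theta=\mathbb R^d$, with a given initial model $\theta_0$. We call $\mathrm{PR}$ *$\kappa$-hidden convex* if:

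- $\mathrm{PR}=e\circ\Phi$, where $e$ is convex and differentiable and $\Phi$ is a $C^3$ diffeomorphism of $\mathbb R^d$.
- The norms of $D\Phi$, $D^2\Phi$, $D^3\Phi$, and $(D\Phi)^{-1}$ are at most $\kappa$.
- $\nabla\mathrm{PR}$ is $\kappa$-Lipschitz, and $\{\mathrm{PR}\le\mathrm{PR}(\theta_0)\}$ has diameter at most one.

The learner knows neither $e$ nor $\Phi$.

**Theorem 3 (Optimality in unknown coordinates).** *Suppose $\mathrm{PR}$ is $\kappa$-hidden convex and $\varepsilon\le\frac14$. Suppose each deployment reveals $\mathrm{PR}(\theta)$ up to a sufficiently small error $1/\mathrm{poly}(d,\kappa,1/\varepsilon)$. Then a model with $\mathrm{PR}(\theta)\le\min\mathrm{PR}+\varepsilon$ can be found with*
$$\kappa^8\big(Cd^2\log(d\kappa/\varepsilon)\big)^{\log_2\log_2(\kappa/\varepsilon)+O(1)}$$
*deployments.*

*Proof.* For $y\in\mathbb R^d$, let $\phi_y(\theta)=D\Phi(\theta)^{-1}(\Phi(\theta)-\Phi(y))$. Convexity of $e$ gives
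$$\langle\nabla\mathrm{PR}(\theta),\phi_y(\theta)\rangle\ge\mathrm{PR}(\theta)-\mathrm{PR}(y).$$
We have $\phi_y(y)=0$ and $D\phi_y(y)=I$. The product rule gives $\|D^2\phi_y\|\le M:=6\kappa^6$ on $B(y,1)$. Put $r=1/(16M)$. For $\|y-c\|\le r/2$, Taylor's theorem shows that $\phi_y(\theta)-(\theta-c)$ is an $r$-perturbation at $c$. Also $\|\phi_y\|\le1$ on $B(c,3r)$.

Let the current model $c$ lie in the initial sublevel set, so that $\|\nabla\mathrm{PR}\|\le2\kappa$ on $B(c,1)$. Run $\mathsf{Refine}(\theta\mapsto\theta-c,\ r)$ with a parameter $\eta$ chosen below. At each query, use $d+1$ deployments to form finite differences with step $\eta/(\kappa\sqrt d)$. If the value errors are at most $\eta^2/(4\kappa d)$, the resulting gradient estimate has error at most $\eta$. Answer with this estimate divided by $3\kappa$. Theorem 1 yields
$$\mathbb E_\mu\mathrm{PR}(\theta)\le\min_{y\in B(c,r/2)}\mathrm{PR}(y)+3\kappa(H+1)\eta+\eta.$$
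Move to the queried model with the smallest estimated risk if that estimate improves on the one at $c$ by more than $2\eta$. Otherwise stay at $c$. The true risk never increases, and the new risk is within $O(\kappa H\eta)$ of the minimum over $B(c,r/2)$.

Let $\theta^\star$ minimize $\mathrm{PR}$ and put $t=r/(2\kappa^2)$. The point $\Phi^{-1}((1-t)\Phi(c)+t\Phi(\theta^\star))$ lies in $B(c,r/2)$. By convexity of $e$, each iteration multiplies the optimality gap by at most $1-t$, up to an additive $O(\kappa H\eta)$. The initial gap is at most $\kappa/2$, and $1/t=192\kappa^8$. Take $\eta=(\varepsilon/\kappa)^{C'}$ for a large constant $C'$ and run $O(\kappa^8\log(\kappa/\varepsilon))$ iterations. ∎

## 4 A Deployment Lower Bound

Our instances have $\Theta=[-1,1]^d$, loss $\ell(z;\theta)=\frac12\|z-\theta\|^2$, and $\mathcal D(\theta)$ equal to the point mass at $F(\theta)$. One deployment thus reveals the retrained model exactly.

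**Theorem 4 (Deployment lower bound).** *Let $p,k\ge1$, $m\ge2$, and $d\ge mk$ be integers, and let $\zeta\in(0,\frac14]$. Put $E=k$ if $p=1$, and $E=p^k$ otherwise. There is an accuracy $\varepsilon_0$ with*
$$\log(1/\varepsilon_0)=O_p\big(kE\,(k\log m+\log(d/\zeta))\big)$$
*and a distribution over instances such that:*

1. *$F$ is nonexpansive for $\|\Phi(\theta)-\Phi(\theta')\|$, where $\|D^q(\Phi-\mathrm{id})\|\le\zeta$ for $0\le q\le p$.*
2. *Some smooth $V$ satisfies conditions 1 and 2 of Definition 1, and $\|D^q(V-\|\cdot\|^2)\|\le\zeta$ for $0\le q\le p+1$.*
3. *Any randomized algorithm with fewer than $m^k$ deployments finds an $\varepsilon_0$-stable model with probability at most $1/3$.*

### 4.1 The Hard Instances

We write $x$ for a model. Split its coordinates into blocks $x_1,\dots,x_k$, each of size at least $m$. Let $x_{j,i}$ be the $i$-th coordinate of block $j$, and let $x_{>j}=(x_{j+1},\dots,x_k)$.

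**Scales.** Let $T=m^k$ and $B=C_pd^6T^2/\zeta$, with $C_p$ sufficiently large. Starting from $w_k=1/B$, define for $j=k,\dots,1$
$$r_j=(w_j/B)^p,\qquad\Delta_j=r_j/B,\qquad w_{j-1}=\Delta_j/B.$$
Set $\tau=w_0$, $\lambda_j=\tau^{2j}$, and $\varepsilon_0=\tau^{2k+1}$. Solving the recursion gives $\log(1/\tau)\le5E\log B$, which proves the bound on $\varepsilon_0$.

**Bumps.** Choose a smooth $\psi:\mathbb R\to[0,1]$ that is supported in $(0,1)$ and equals one on $[\frac1{2(d+1)},1-\frac1{2(d+1)}]$, with $|\psi^{(q)}|=O_q(d^q)$. For $j<k$, the *level-$j$ bumps* are the following functions of $u=x_{>j}$:
$$b(u)=\prod_l\psi\Big(\frac{u_l}{w_j}-n_l-\frac a{d+1}\Big),\qquad n_l\in\mathbb Z,\quad a\in\{0,\dots,d\}.$$
At level $k$ there is one bump, the constant one.

Each bump with $j<k$ is supported in a cube of side $w_j$, and each point lies in at most $d+1$ supports. Moreover, *at every point some bump equals one*. Indeed, each of the at most $d$ coordinates rules out at most one of the $d+1$ shifts $a$.

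**Hidden Coordinates.** Draw independent $Z_{j,i,b}$ uniformly from $[-1,1]$, and define
$$f_{j,i}(x_{>j})=r_j\sum_bZ_{j,i,b}\,b(x_{>j}),\qquad\Phi(x)_{j,i}=x_{j,i}-f_{j,i}(x_{>j}).$$
For $q\le p+1$,
$$\|D^qf_{j,i}\|=O_p\big(d\,r_j\,(d^2/w_j)^q\big).\tag{3}$$
For $q\le p$, this is $O_p(d^{2p+1}B^{-p})\le\zeta/d$. So $\Phi$ satisfies the derivative bounds in part 1 and is a diffeomorphism. Each $f_{j,i}$ is also $1$-Lipschitz in $\ell_\infty$.

**Retraining.** Let $P$ be the proximal map of the convex function $y\mapsto\max_{j,i}\lambda_j|y_{j,i}|$. Explicitly, $P$ clips each $y_{j,i}$ to $[-\nu/\lambda_j,\nu/\lambda_j]$, where $\nu\ge0$ is the least number such that
$$\sum_{j,i}\lambda_j^{-1}\big(|y_{j,i}|-\nu/\lambda_j\big)_+\le1.\tag{4}$$
This follows by minimizing $\nu+\frac12\sum_{j,i}(|y_{j,i}|-\nu/\lambda_j)_+^2$ over $\nu\ge0$. The minimum value is the Moreau envelope $e(y)$. It is convex, and its gradient $y-P(y)$ is $1$-Lipschitz.

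Set $F=\Phi^{-1}\circ P\circ\Phi$. Proximal maps are nonexpansive, so $F$ is nonexpansive in the required metric. We give the algorithm the stronger oracle
$$\mathcal O(x)=\big(F(x),\ e(\Phi(x)),\ \nabla(e\circ\Phi)(x)\big).$$

For a query $x$ with $y=\Phi(x)$, let $J(x)$ be the first block with $\|y_j\|_\infty>\tau$, or $k+1$ if there is none. We say that $x$ *exposes* $(j,i)$ if
$$j\le J(x)\qquad\text{and}\qquad|y_{j,i}|\ge\|y_j\|_\infty-\tau.$$

**Lemma 3 (What a deployment reveals).** *For every $(j,i)$:*

*(a) $\mathcal O(x)$ depends on $Z_{j,i,b}$ only if the support of $b$ comes within distance $\tau$ of $x_{>j}$.*

*(b) There is an oracle $\mathcal O^{j,i}$ that does not depend on any $Z_{j,i,b}$ and agrees with $\mathcal O$ at every query that does not expose $(j,i)$.*

*Proof.* By (4), $\|P(y)-y\|_1\le\lambda_1$, so $\|F(x)-x\|\le2\lambda_1\le\tau$. The point $x'=F(x)$ is computed from the last block to the first by
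$$x'_j=P(y)_j+f_j(x'_{>j}).\tag{5}$$
Thus $f_{j,i}$ is consulted only at $x_{>j}$ and $x'_{>j}$, which proves (a).

For (b), suppose some coordinate is unexposed, so that $J=J(x)\le k$. The largest coordinate of block $J$ is exposed. Its term in (4) alone forces
$$\nu/\lambda_J\ge\|y_J\|_\infty-\lambda_J\ge\max\{\tau/2,\ \|y_J\|_\infty-\tau\}.$$
For $j'>J$, it follows that $\nu/\lambda_{j'}\ge1/(2\tau)\ge\|y_{j'}\|_\infty$. So the terms of all unexposed coordinates vanish. The map $P$ fixes those coordinates, and dropping one of them from (4) does not change $\nu$. By (5), $F$ fixes them too.

Define $\mathcal O^{j,i}$ by dropping $(j,i)$ from (4) and from the formulas for $e$ and its gradient, and by setting $x'_{j,i}=x_{j,i}$ in (5). This oracle never uses $f_{j,i}$, and it agrees with $\mathcal O$ when $(j,i)$ is unexposed. ∎

**Lemma 4 (Validity).** *The map $F$ sends $\Theta$ into itself, and part 2 of Theorem 4 holds. If $J(x)\le k$, then both $\|P(y)-y\|$ and $\|F(x)-x\|$ exceed $\varepsilon_0$.*

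*Proof.* By the preceding proof and (5), $F$ acts as follows.

- Blocks after $J$ do not move.
- In block $J$, each coordinate moves toward $f_{J,i}(x_{>J})$ without passing it.
- In a block $j<J$, each $|y_{j,i}|$ does not increase. Both before and after the move, $|x_{j,i}|\le\tau+(d+1)r_j\le w_j$.

In particular, $F(\Theta)\subseteq\Theta$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Define
$$u_{j,i}(x)=\chi(x_{j,i}/w_j)f_{j,i}(x_{>j}),\qquad V(x)=\sum_{j,i}\big(x_{j,i}-u_{j,i}(x)\big)^2.$$
Then $V$ and $\nabla V$ vanish at $\theta^\star=\Phi^{-1}(0)$.

For fixed $x_{>j}$, the expression $x_{j,i}-u_{j,i}$ is increasing in $x_{j,i}$ and vanishes at $f_{j,i}$. It equals $y_{j,i}$ when $|x_{j,i}|\le w_j$. The three cases above therefore show that $F$ increases no term of $V$.

Next, $V-\|x\|^2=\sum_{j,i}(u_{j,i}^2-2x_{j,i}u_{j,i})$. On the support of $u_{j,i}$, both $|x_{j,i}|$ and $|u_{j,i}|$ are at most $2w_j$. By (3) and the product rule, the $q$-th derivative of one term is $O_p(d\,r_jw_j(d^2/w_j)^q)$. For $q\le p+1$, the sum is $O_p(d^{2p+4}B^{-p})\le\zeta$.

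Finally, if $J\le k$, then $\nu>0$ and (4) holds with equality. Hence $\|P(y)-y\|\ge\lambda_k/\sqrt d>2\varepsilon_0$. Since $\Phi$ is $2$-Lipschitz, $\|F(x)-x\|>\varepsilon_0$. ∎

### 4.2 Counting Deployments

Fix the internal randomness of an algorithm that makes fewer than $T$ deployments. After padding, its queries are $x^1,\dots,x^{T-1}$, and we treat its output as a final query $x^T$. Write $y^t=\Phi(x^t)$ and $d_j(x,x')=\|x_{>j}-x'_{>j}\|_\infty$, with $d_k\equiv0$.

Call $(j,i)$ *hidden at time $t$* if no earlier query within $d_j$-distance $6w_j$ of $x^t$ exposes it.

**Lemma 5 (Hidden coordinates do not tie).** *With probability at least $2/3$, whenever $(j,i)$ is hidden at a time $t\le T$,*
$$\Big|\,|y^t_{j,i}|-\max_{i'\ne i}|y^t_{j,i'}|\,\Big|>\Delta_j.\tag{6}$$

*Proof.* Fix $(j,i)$ and indices $t_0\le t$. Let $\mathcal E$ be the event that $(j,i)$ is hidden at time $t$, that (6) fails, and that $t_0$ is the first index with $d_j(x^{t_0},x^t)\le2w_j$.

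Consider a modified run with queries $\tilde x^1,\tilde x^2,\dots$. From time $t_0$ onward, we answer queries within $d_j$-distance $4w_j$ of $\tilde x^{t_0}$ by $\mathcal O^{j,i}$. We answer all other queries by $\mathcal O$. The algorithm is extended arbitrarily to transcripts it could not otherwise see.

On $\mathcal E$, every query before time $t$ in this neighborhood is within $6w_j$ of $x^t$, so it does not expose $(j,i)$. By Lemma 3(b), the two runs then make the same first $t$ queries.

In the modified run, reveal at the outset all variables other than the $Z_{j,i,b}$. Before each call to $\mathcal O$, reveal the $Z_{j,i,b}$ permitted by Lemma 3(a). The unrevealed variables remain independent and uniform.

Suppose $t_0$ is the first index with $d_j(\tilde x^{t_0},\tilde x^t)\le2w_j$. This is determined when $\tilde x^t$ is chosen. Every earlier call to $\mathcal O$ was then at $d_j$-distance more than $2w_j$ from $\tilde x^t$. Choose a level-$j$ bump $b$ that equals one at $\tilde x^t_{>j}$. Its support is within $w_j$ of that point in $\ell_\infty$, so $Z_{j,i,b}$ is unrevealed.

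Conditional also on all other variables, $\Phi(\tilde x^t)_{j,i}$ is uniform on an interval of length $2r_j$, and the other coordinates of its block are fixed. The values violating (6) have total length at most $4\Delta_j$. Hence $\Pr[\mathcal E]\le2/B$. A union bound over $(j,i)$, $t_0$, and $t$ gives failure probability at most $2dT^2/B\le1/3$. ∎

*Proof of Theorem 4.* Only part 3 remains. Assume the event of Lemma 5. Call $x^t$ a *$j$-discovery* if it exposes some $(j,i)$ that is hidden at time $t$. Since $\Delta_j>\tau$, inequality (6) then gives
$$|y^t_{j,i}|>\max_{i'\ne i}|y^t_{j,i'}|+\Delta_j.\tag{7}$$
In particular, a query discovers at most one coordinate of each block. We need two further facts.

*Distinct $j$-discoveries are more than $\Delta_j/4$ apart in $d_{j-1}$.* Suppose $x^{t'}$ and $x^t$ violate this, where $t'<t$ and $x^t$ discovers $(j,i)$. The Lipschitz bound on $f_j$ gives $\|y_j^t-y_j^{t'}\|_\infty\le\Delta_j/2$. By (7), coordinate $i$ is also the largest in $y_j^{t'}$. Since $J(x^{t'})\ge j$, the earlier query exposes $(j,i)$. It lies within $d_j$-distance $6w_j$ of $x^t$, so $(j,i)$ is not hidden at time $t$, a contradiction.

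*If $J(x^t)>j$, at least $m$ distinct $j$-discoveries lie within $d_j$-distance $6Tw_j$ of $x^t$.* Such a query exposes every $(j,i)$. Fix $i$. If $(j,i)$ is not hidden, move to an earlier query within $6w_j$ that exposes it, and repeat. After fewer than $T$ moves, we reach a discovery of $(j,i)$. Different values of $i$ lead to different queries.

Now suppose the output is $\varepsilon_0$-stable. By Lemma 4, $J(x^T)=k+1$, so there are at least $m$ $k$-discoveries.

For $j\ge2$, every $j$-discovery has $J>j-1$. It therefore has $m$ distinct $(j-1)$-discoveries within $d_{j-1}$-distance $6Tw_{j-1}$. Since $12Tw_{j-1}<\Delta_j/4$, these families are disjoint for different $j$-discoveries. By induction, there are at least $m^k=T$ $1$-discoveries.

But $x^T$ is not a $1$-discovery, by (7) and $\|y_1^T\|_\infty\le\tau$. This leaves only $T-1$ queries, a contradiction. ∎

### 4.3 Consequences

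**Corollary 1.** *Fix an integer $p\ge2$ and a constant $c\ge1$, and let $d$ be sufficiently large. Suppose $\log^2d\le\log(1/\varepsilon)\le d^c$.*

*(a) Finding an $\varepsilon$-stable model requires $d^{\Omega_p(\log\log(1/\varepsilon))}$ deployments. This holds even if $F$ has a $3$-Lyapunov function and is a strict contraction in coordinates within $1/d$ of the identity in $C^p$.*

*(b) Minimizing an $O(1)$-hidden convex performative risk to accuracy $\varepsilon$ requires $d^{\Omega(\log\log(1/\varepsilon))}$ deployments, even if each reveals the exact risk and its gradient.*

*Proof.* Put $L=\log(1/\varepsilon)$. Apply Theorem 4 with $\zeta=1/d$, $k=\lfloor\frac13\log_pL\rfloor$, and $m=\lfloor d/k\rfloor\ge\sqrt d$. Then $m^k=d^{\Omega_p(\log L)}$, and
$$\log(1/\varepsilon_0)=O_p(k^2p^k\log d)=O_p(L^{5/6}\log^2L).$$
So $\varepsilon\le\varepsilon_0^2/2$ for large $d$.

(a) By part 2 of Theorem 4, $V$ is a $3$-Lyapunov function for $F$. To obtain a strict contraction, we may assume $p\ge3$, and we replace $F$ by $F'=(1-\mu)F$ with $\mu=\varepsilon_0/(2\sqrt d)$. This reveals nothing new and changes residuals by at most $\varepsilon_0/2$.

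The map $x\mapsto\Phi((1-\mu)x)-(1-\mu)\Phi(x)$ is $\mu\zeta\sqrt d$-Lipschitz on $\Theta$. Hence $F'$ contracts the metric by a factor $1-\mu/2$. If $\theta'$ is its fixed point, then $\|\Phi-\Phi(\theta')\|^2$ has Hessian $2I+O(d^{-1/2})$ and third derivative at most $6\zeta(1+\zeta)+2\|\Phi-\Phi(\theta')\|\,\|D^3\Phi\|$. Running the construction with $\zeta=d^{-2}$ instead, which does not affect the estimates above, makes this a $3$-Lyapunov function for $F'$.

(b) Take $p=3$ and let $\widetilde\Phi(x)=x-\chi(\|x\|^2)f(x)$. This map equals $\Phi$ on the unit ball, equals the identity outside $B(0,2)$, and is $O(\zeta)$-close to the identity in $C^3$. It follows that $\|\widetilde\Phi^{-1}\|^2$ is convex.

Choose a smooth convex $\omega$ with $\omega(t)=|t|$ for $|t|\ge1/32$, and put $S(a,b)=\frac{a+b}2+\omega(\frac{a-b}2)$. Then $S$ is convex and nondecreasing in each argument. It is at least $\max\{a,b\}$, with equality when $|a-b|\ge1/16$. Define
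$$\mathrm{PR}(x)=S\big(e(\widetilde\Phi(x)),\ \|x\|^2-\tfrac18\big),$$
realized by a point mass at $z=\mathrm{PR}(x)$ and the loss $\ell(z;x)=z$.

The function $\mathrm{PR}\circ\widetilde\Phi^{-1}$ is convex. Since $0\le e(y)\le\lambda_1\|y\|$, we have $\mathrm{PR}(x)=\|x\|^2-\frac18$ for $\|x\|\ge1$. The sublevel set of $\theta_0=0$ lies in $B(0,\frac12)$. Thus $\mathrm{PR}$ is $O(1)$-hidden convex, and its minimum is zero, attained at $\theta^\star$.

One call to $\mathcal O$ simulates a value and gradient query. An $\varepsilon$-minimizer lies in the unit ball and satisfies $\frac12\|P(y)-y\|^2\le e(y)\le\varepsilon_0^2/2$. By Lemma 4 it has $J=k+1$. This is the only property of the output used in the proof of Theorem 4. ∎

Finally, apply Theorem 4 with $p=1$, $m=2$, $k=\lfloor d/2\rfloor$, and $\zeta=1/d$. This shows that the third-derivative condition in Theorem 2 cannot be dropped.

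**Corollary 2.** *At some accuracy $\varepsilon=2^{-O(d^3)}$, finding an $\varepsilon$-stable model requires $2^{\lfloor d/2\rfloor}$ deployments. This holds even if retraining is nonexpansive in a metric within a factor $1\pm1/d$ of the Euclidean one, and never increases a function whose Hessian is everywhere within $1/d$ of $2I$.*
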